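# The Speedup from Intermittent Diffusion in Smooth Global Optimization and Its Saturation at Four Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We quantify the gain from switching the noise in a gradient flow on and off. The objective is any function on the $n$-dimensional torus with bounded derivatives up to order $s$, and the goal is a point whose value is within $\varepsilon$ of the global minimum. Suppose that a run has $N$ cooling segments and evaluates the objective $M\ge N$ times. For $2<s\le4$, we prove that intermittent diffusion (ID) succeeds once $MN^{s/2-1}$ is of order $\varepsilon^{-n/2}$. Up to a logarithmic factor, this condition is necessary for every schedule that is fixed in advance and has polynomially bounded total noise. Thus for $s=4$, monotone cooling needs about $\varepsilon^{-n/2}$ evaluations, while ID needs $O(\varepsilon^{-n/4})$ descents, a number that is minimax optimal. The upper bound comes from a sharp inequality between the volume of a sublevel set and the volume of the region that flows into it. We also prove that the speedup saturates at four derivatives. For $n\ge5$ there are trigonometric polynomials of degree two in each variable on which every scalar noise rule, even one that knows the objective and the current state, needs expected total noise at least $\varepsilon^{-n/4+1+o(1)}$ from a uniform start.

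## 1 Introduction

We consider the problem
$$\min_x g(x),\qquad x\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n, \tag{1.1}$$
where $g$ is smooth but may have any number of local minimizers, degenerate or not. A point is an *$\varepsilon$-minimizer* if its value is at most $\min g+\varepsilon$. A classical way to search for one is to follow
$$dX(t)=-\nabla g(X(t))\,dt+\sigma(t)\,dW(t). \tag{1.2}$$

In the annealing approach [1, 3, 10], the strength $\sigma$ decreases slowly to zero. The known convergence rates depend on the barriers of $g$ [18], and on some separable functions a decreasing schedule is exponentially faster than a small constant one [14].

Chow, Yang and Zhou [4] proposed to alternate intervals of diffusion with intervals on which $\sigma=0$, keeping the best point found. They called this intermittent diffusion (ID). They proved that its failure probability decays geometrically in the number of segments, and their experiments led them to attribute its efficiency to the alternation. Their proof uses long intervals of weak noise and gives no estimate of the cost. They left open how to choose the intervals and strengths, and how to exploit a strength that depends on the state.

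Later work has explained one part of the advantage. Dong and Tong [6] and Kontoyiannis and Meyn [11] combine Langevin exploration with gradient descent and obtain a cost logarithmic in $1/\varepsilon$. Their constants depend on a well-behaved region around the minimizer of the particular $g$. State-dependent noise is studied in [7, 9]. The analysis of multistart methods [15] likewise takes the size of the region of attraction as given.

Bounds that hold uniformly over a smoothness class are of a different kind. With $s$ bounded derivatives, the optimal number of function values is of order $\varepsilon^{-n/s}$ [12, 13]. That rate is reached by building an approximation of $g$, and kernel methods approach it for large $s$ under further assumptions [16]. Random search reaches only $\varepsilon^{-n/2}$, however smooth $g$ is. Since (1.2) builds no approximation, it is not clear that it can benefit from more than two derivatives.

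We show that it benefits from up to four, and that it must be switched off many times to do so. Let $N$ be the number of intervals on which $\sigma$ is nonincreasing, and let $M\ge N$ be the number of points whose values are compared. For $2<s\le4$, the worst-case requirement is
$$M\,N^{s/2-1}\approx\varepsilon^{-n/2}. \tag{1.3}$$
A schedule with values $0$ and $1$ attains (1.3) up to a constant (Theorem 3.1). No schedule fixed in advance, with $\int\sigma^2dt$ bounded by a power of $1/\varepsilon$, improves on it by more than a factor $\log^n(1/\varepsilon)$ (Theorem 4.1).

Monotone cooling is the case $N=1$, and it does no better than random search. The original ID method is the case $M=N$, and it needs $O(\varepsilon^{-n/s})$ descents. No algorithm can use fewer (Proposition 3.5). For $s=4$, the alternation therefore replaces the number of evaluations by its square root.

The reason is geometric. Let $Q_\varepsilon$ be the set of $\varepsilon$-minimizers, and let $K_\varepsilon$ be the set that the gradient flow carries into $Q_\varepsilon$ within time $\varepsilon^{-1/2}$. For every function with four bounded derivatives, we prove that
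$$\operatorname{vol}(Q_\varepsilon)\cdot\operatorname{vol}(K_\varepsilon)\ge c\,\varepsilon^{n/2} \tag{1.4}$$
(Theorem 3.2). A global minimum that is hard to hit must have a large region of attraction. The parabolic phase of ID finds flat minima, the hyperbolic phase finds sharp ones, and (1.4) covers the anisotropic cases in between.

Our starting point for (1.4) is the observation of Fefferman and Phong [8] that the Hessian of a nonnegative function controls its third derivatives. They used it to write nonnegative $C^{3,1}$ functions as sums of squares; see also [2]. We combine it with a Lyapunov–Perron construction in which each coordinate is prescribed at its own relaxation time.

Further smoothness gives almost nothing more. For $n\ge5$, we construct trigonometric polynomials on which any scalar noise rule started from a uniform point needs expected total noise $\int\sigma^2dt$ at least $\varepsilon^{-n/4+1+o(1)}$ (Theorem 4.4). The rule may use $g$ and the entire past trajectory. Plain ID uses total noise $O(\varepsilon^{-n/4})$. So for $s\ge4$, no choice of $\sigma(t,x)$ lowers this worst-case exponent by more than one.

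All of these results concern the dependence on $\varepsilon$. The constants depend on $n$, and we work on the torus to avoid conditions at infinity. The upper bound for $M=N$ also holds for uniform multistart, so we claim no advantage of ID over that method.

Section 2 describes the algorithm and the cost measures. Section 3 proves the upper bounds. Section 4 gives the two families of examples that prove the lower bounds.

## 2 The Intermittent Diffusion Algorithm

We identify functions on $\mathbb T^n$ with periodic functions on $\mathbb R^n$, and normalize volume so that $\operatorname{vol}(\mathbb T^n)=1$. For $s>2$, let $k$ be the integer with $k<s\le k+1$. The class $\mathcal F_s$ consists of the $C^k$ functions such that
$$\|D^jg(x)\|\le1\quad(1\le j\le k),\qquad \|D^kg(x)-D^kg(y)\|\le|x-y|^{s-k}$$
for all $x,y\in\mathbb R^n$, in operator norm. Thus $\mathcal F_4$ is a ball in $C^{3,1}$, and $\mathcal F_s\subset\mathcal F_4$ for $s>4$. For $0<\varepsilon\le1$, put
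$$Q_\varepsilon=\{x:g(x)\le\min g+\varepsilon\},\qquad \tau=\varepsilon^{-(s-2)/s}.$$
Let $K_\varepsilon$ be the set of points whose gradient trajectory lies in $Q_\varepsilon$ at time $\tau$. Since $g$ decreases along the flow, $Q_\varepsilon\subset K_\varepsilon$. The letters $c,C$ denote positive constants that do not depend on $g$, $\varepsilon$ or the schedule.

A *run with $N$ segments and $M$ evaluations* consists of

- times $0=S_1<\dots<S_{N+1}=T$;
- a bounded function $\sigma\ge0$ that is nonincreasing on each $[S_j,S_{j+1})$;
- at most $M$ evaluation times in $[0,T]$, which include $S_2,\dots,S_{N+1}$.

The output $X_{opt}$ is the best of the points $X(t)$ at the evaluation times. The numbers $N\le M$ are fixed. The other data and $X(0)$ may be random, but they are independent of $W$ and do not depend on $g$. We call $\int_0^T\sigma^2dt$ the *total noise*.

Our upper bound uses the following run.

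1. Choose any initial state, and set $m=\lfloor M/N\rfloor$.
2. Follow (1.2) with $\sigma=1$ for time $m$. Evaluate $g$ after $1,2,\dots,m-1$ units of time.
3. Follow (1.2) with $\sigma=0$ for time $\tau$. Evaluate $g$ at the end point.
4. Perform Steps 2 and 3 a total of $N$ times, and return the best evaluated point.

**Remark 2.1.**

1. This run has total noise at most $M$ and lasts at most $M+N\tau$ units of time.
2. When $M=N$, only the end points of descents are compared, as in [4].
3. A decreasing or constant schedule is a run with $N=1$.

Two local examples show where the number four comes from.

**Example 1.** *A nearby trap.* Let $g(x)=x^2(x-d)^2+hx^2/d^2$ with $d,h>0$. Then
$$g'(x)=2x\big[(x-d)(2x-d)+h/d^2\big],$$
so a second local minimizer exists exactly when $h<d^4/8$. In this family, a trap at distance about $d$ from the global minimizer can only lie $O(d^4)$ above it.

**Example 2.** *A curved valley.* Let $g(x)=(x_2-x_1^2)^2$. In the ball of radius $d$, the Hessian has negative eigenvalues of order $d$. Approximate convexity therefore controls values only to order $d^3$. Nevertheless $x\cdot\nabla g\ge g-x_1^4$, so the flow moves towards the origin until $g\le d^4$.

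## 3 An Analysis of the ID Method

Throughout this section $2<s\le4$, and constants depend only on $n$ and $s$ unless stated otherwise.

**Theorem 3.1.** *For every $g\in\mathcal F_s$, $0<\varepsilon\le1$ and $M\ge N\ge1$, the run in Steps 1–4 satisfies*
$$\mathbb P(X_{opt}\notin Q_\varepsilon)\le\exp\Big(-c\,\big(MN^{s/2-1}\varepsilon^{n/2}\big)^{2/s}\Big). \tag{3.1}$$
*For $M=N$ the bound is $\exp(-cN\varepsilon^{n/s})$. This last bound also holds for the algorithm of [4], with strengths and diffusion times drawn independently and uniformly from fixed intervals $[0,\alpha]$ and $[0,\gamma]$, provided each descent lasts at least $\tau$. In that case $c$ also depends on $\alpha$ and $\gamma$.*

We deduce this from a deterministic statement.

**Theorem 3.2.** *Let $g\in\mathcal F_s$ and $0<\varepsilon\le1$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the Hessian at a global minimizer, and put $\rho_i=\max(\lambda_i^{1/(s-2)},\varepsilon^{1/s})$. Then*
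$$\operatorname{vol}(K_\varepsilon)\ge c\prod_i\rho_i,\qquad \operatorname{vol}(Q_\varepsilon)\ge c\,\varepsilon^{n/2}\prod_i\rho_i^{\,1-s/2}.$$
*In particular, $\operatorname{vol}(K_\varepsilon)\ge c\,\varepsilon^{n/s}$ and*
$$\operatorname{vol}(Q_\varepsilon)\,\operatorname{vol}(K_\varepsilon)^{s/2-1}\ge c\,\varepsilon^{n/2}. \tag{3.2}$$

*Proof of Theorem 3.1.* Let $\sigma>0$ be constant. By the formulas of Girsanov and Itô, the law of (1.2) on $[0,t]$, started at $x$, has density
$$\exp\Big(\frac{g(x)-g(X(t))}{\sigma^2}+\frac12\int_0^t\Delta g(X)\,du-\frac1{2\sigma^2}\int_0^t|\nabla g(X)|^2du\Big)$$
with respect to the law of $x+\sigma W$. This density is bounded below when $\sigma$ and $t$ range over compact subsets of $(0,\infty)$. So is the heat kernel of the torus. For such $\sigma$ and $t$, it follows that
$$\mathbb P_x(X(t)\in E)\ge c\operatorname{vol}(E) \tag{3.3}$$
for all $x$ and all measurable $E$.

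Given the past, each evaluation in Step 2 succeeds with probability at least $c\operatorname{vol}(Q_\varepsilon)$. Each evaluation in Step 3 succeeds with probability at least $c\operatorname{vol}(K_\varepsilon)$. The failure probability is therefore at most $e^{-c\Sigma}$, where
$$\Sigma=N(m-1)\operatorname{vol}(Q_\varepsilon)+N\operatorname{vol}(K_\varepsilon)\ge\tfrac14\max\{M\operatorname{vol}(Q_\varepsilon),\,N\operatorname{vol}(K_\varepsilon)\}.$$
Here we used $Q_\varepsilon\subset K_\varepsilon$ and $Nm\ge M/2$. By (3.2), the maximum raised to the power $s/2$ is at least $cMN^{s/2-1}\varepsilon^{n/2}$. This proves (3.1).

In the algorithm of [4], the strength and the diffusion time both fall in the upper halves of their ranges with probability $1/4$. By (3.3), each segment succeeds with conditional probability at least $c\operatorname{vol}(K_\varepsilon)\ge c\,\varepsilon^{n/s}$. □

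The proof of Theorem 3.2 needs two lemmas. We may assume that $g\ge g(0)=0$, and we choose orthonormal coordinates in $\mathbb R^n$ in which $H=D^2g(0)=\operatorname{diag}(\lambda_i)$. Note that $0\le\lambda_i\le1$. Define
$$p=\frac{s}{2(s-2)}\ge1,\qquad \mu=\min(1,s-2),\qquad |v|_t^2=v\cdot Hv+\frac{|v|^2}{t}\quad(t\ge1).$$
The first lemma says that $g$ is nearly quadratic in each of the norms $|\cdot|_t$.

**Lemma 3.3.** *If $t\ge1$, $0<a\le1$ and $|x|_t\le at^{-p}$, then*
$$|v\cdot(D^2g(x)-H)v'|\le Ca^\mu|v|_t|v'|_t\qquad\text{for all }v,v'.$$

*Proof.* We have $|x|\le at^{1/2-p}=at^{-1/(s-2)}$. Hence
$$|x|^{s-2}|v||v'|\le a^{s-2}|v|_t|v'|_t. \tag{3.4}$$
For $s\le3$ this proves the lemma, because $\|D^2g(x)-H\|\le|x|^{s-2}$.

Let $3<s\le4$ and $\Gamma=D^3g(0)$. Then $\|D^2g(x)-H-\Gamma(x,\cdot,\cdot)\|\le|x|^{s-2}$, and (3.4) handles this remainder. For every $y\in\mathbb R^n$,
$$0\le g(\pm y)\le\tfrac12y\cdot Hy\pm\tfrac16\Gamma(y,y,y)+|y|^s,$$
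so $|\Gamma(y,y,y)|\le3\,y\cdot Hy+6|y|^s$. If $|y|_t=t^{-p}$, then $y\cdot Hy$ and $|y|^s$ are both at most $t^{-2p}$. By homogeneity,
$$|\Gamma(y,y,y)|\le9t^p|y|_t^3\qquad\text{for all }y.$$
Polarization gives $|\Gamma(x,v,v')|\le Ct^p|x|_t|v|_t|v'|_t\le Ca|v|_t|v'|_t$. □

Put $h(x)=\nabla g(x)-Hx$. Let $x$ and $y$ lie in the ellipsoid $|\cdot|_t\le at^{-p}$, with $a$ below a small constant. Integrating Lemma 3.3 along line segments gives
$$|h_i(x)-h_i(y)|\le Ca^\mu(\lambda_i+1/t)^{1/2}\,|x-y|_t, \tag{3.5}$$
$$(x-y)\cdot(\nabla g(x)-\nabla g(y))\ge-Ca^\mu|x-y|^2/t, \tag{3.6}$$
$$g(x)\le C|x|_t^2. \tag{3.7}$$

We now assign to the $i$th coordinate the time
$$t_i=\min(1/\lambda_i,\tau)\in[1,\tau],\qquad\text{so that}\qquad\rho_i=t_i^{1/2-p}.$$
Define the weight
$$w(t)=\sum_i\min(t/t_i,\,t_i/t)^{1/4}.$$
It satisfies
$$w\le n,\qquad w(t_i)\ge1,\qquad w(u)\le w(t)\max(u/t,t/u)^{1/4},\qquad\int_1^\tau w(t)^\mu\,\frac{dt}t\le\frac{8n}\mu. \tag{3.8}$$
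For a continuous path $x:[1,\tau]\to\mathbb R^n$, let
$$\|x\|=\sup_t\,\frac{t^p|x(t)|_t}{w(t)}.$$

**Lemma 3.4.** *Suppose that $|\xi_i|\le b\rho_i$, and that $F$ is continuous with $|F_i(t)|\le b(\lambda_i+1/t)^{1/2}t^{-p}w(t)$ on $[1,\tau]$. Then the solution of*
$$\dot x_i=-\lambda_ix_i+F_i,\qquad x_i(t_i)=\xi_i\qquad(1\le i\le n)$$
*satisfies $\|x\|\le C_1b$, where $C_1=C_1(n,s)$.*

*Proof.* We have
$$x_i(t)=e^{-\lambda_i(t-t_i)}\xi_i+\int_{t_i}^te^{-\lambda_i(t-u)}F_i(u)\,du.$$
It suffices to show that $(\lambda_i+1/t)^{1/2}|x_i(t)|\le Cb\,t^{-p}w(t)$.

(i) Let $t\le t_i$. For $u\le t_i$ we have $\lambda_i\le1/t_i\le1/u$, so the exponentials are at most $e$. Since $p-1/2\ge1/2$, we have $\rho_i\le t^{1/2-p}w(t)$. By (3.8),
$$\int_t^{t_i}u^{-1/2-p}w(u)\,du\le w(t)\,t^{-1/4}\int_t^\infty u^{-1/4-p}du\le4t^{1/2-p}w(t).$$
Thus $|x_i(t)|\le Cb\,t^{1/2-p}w(t)$, and $\lambda_i+1/t\le2/t$ gives the claim.

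(ii) Let $t>t_i$. Then $t_i=1/\lambda_i$, and $\lambda_i+1/u\le2\lambda_i$ for $u\ge t_i$. For $t_i\le u\le t$ we have $t/u\le1+\lambda_i(t-u)$, and hence
$$u^{-p}w(u)\le t^{-p}w(t)\,\big(1+\lambda_i(t-u)\big)^{p+1/4}.$$
The exponential absorbs the last factor. Also $\rho_i\le\lambda_i^{-1/2}t_i^{-p}w(t_i)$. Both terms of $x_i(t)$ are therefore at most $Cb\,\lambda_i^{-1/2}t^{-p}w(t)$. □

*Proof of Theorem 3.2.* Fix a small constant $a>0$. Let $\xi$ belong to the box
$$\mathcal B=\{\xi:|\xi_i|\le a\rho_i/(2C_1)\text{ for all }i\}.$$
To a path $x$ with $\|x\|\le a$, assign the solution in Lemma 3.4 with $F=-h(x)$. By (3.5), this map has Lipschitz constant at most $C(na)^\mu\le1/2$. It sends the zero path to a path of norm at most $a/2$. It therefore has a fixed point in the ball $\|x\|\le a$. The fixed point is a gradient trajectory with $x_i(t_i)=\xi_i$ for all $i$.

Let $D$ be the set of initial values $x(1)$ of all gradient trajectories on $[1,\tau]$ with $\|x\|\le a$. This set is compact and lies in the unit ball, so it projects injectively to the torus. For each such trajectory, (3.7) gives
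$$g(x(\tau))\le C(na)^2\tau^{-2p}=C(na)^2\varepsilon\le\varepsilon.$$
Hence $D\subset K_\varepsilon$.

For two such trajectories, apply (3.6) with $aw(t)$ in place of $a$:
$$\frac d{dt}|x-y|^2\le C\,\frac{w(t)^\mu}t\,|x-y|^2.$$
By the last bound in (3.8), $|x(t)-y(t)|\le C|x(1)-y(1)|$ on all of $[1,\tau]$. The map
$$x(1)\mapsto\big(x_1(t_1),\dots,x_n(t_n)\big)$$
is thus $C$-Lipschitz on $D$. Its image contains $\mathcal B$, so $\operatorname{vol}(D)\ge c\prod_i\rho_i$.

Finally, by (3.7), $Q_\varepsilon$ contains the ellipsoid $|x|_\tau\le a\tau^{-p}=a\sqrt\varepsilon$. This ellipsoid lies in the unit ball, and its semi-axes are
$$a\sqrt\varepsilon\,(\lambda_i+1/\tau)^{-1/2}\ge a\sqrt{\varepsilon t_i/2}=a\sqrt{\varepsilon/2}\;\rho_i^{\,1-s/2}.$$
This gives the second bound, and (3.2) follows. □

The rate $\varepsilon^{-n/s}$ also holds in discrete time, where it can be compared with arbitrary algorithms. Part (ii) below is the classical bump argument [12, 13].

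**Proposition 3.5.**

*(i) Let $g\in\mathcal F_s$. From any point within distance $(\varepsilon/8)^{1/s}$ of a global minimizer, $\lfloor4\tau\rfloor$ steps of $x\mapsto x-\frac12\nabla g(x)$ end in $Q_\varepsilon$. Hence $N$ such descents, each preceded by an independent standard Gaussian displacement, all fail with probability at most $\exp(-cN\varepsilon^{n/s})$.*

*(ii) Consider a randomized algorithm that chooses $N$ points adaptively and learns $g$ and its derivatives along the entire descent from each one. If it returns an $\varepsilon$-minimizer with probability at least $1/2$ for every $g\in\mathcal F_s$, and $\varepsilon$ is small, then $N\ge c\,\varepsilon^{-n/s}$.*

*Proof.* (i) Assume again that $g\ge g(0)=0$. We first show that
$$x\cdot\nabla g(x)\ge g(x)-2|x|^s. \tag{3.9}$$
Let $P_2=\frac12x\cdot Hx\ge0$. For $s\le3$, Taylor's formula gives $x\cdot\nabla g-g\ge P_2-\frac32|x|^s$.

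For $s>3$, let $P_3=\frac16\Gamma(x,x,x)$. Then
$$|g-P_2-P_3|\le|x|^s/6,\qquad|x\cdot\nabla g-2P_2-3P_3|\le|x|^s/2.$$
The inequalities $g(\pm4x)\ge0$ give $|P_3|\le P_2/4+\frac23|x|^s$. So $x\cdot\nabla g-g\ge P_2/2-2|x|^s$, which proves (3.9).

Since $g\ge0$ and $\|D^2g\|\le1$, we have $|\nabla g|^2\le2g$. The next iterate $x^+$ therefore satisfies
$$|x^+|^2\le|x|^2-g(x)/2+2|x|^s.$$
While $|x|^s\le\varepsilon/8$ and $g(x)>\varepsilon$, each step lowers $|x|^2$ by at least $\varepsilon/4$. There are at most $4\varepsilon^{2/s-1}=4\tau$ such steps, and $g$ never increases along the iteration. The last assertion holds because a Gaussian displacement has a density bounded below on the torus.

(ii) There are $J\ge c\,\varepsilon^{-n/s}$ disjoint balls, each supporting a function in $\mathcal F_s$ with minimum $-2\varepsilon$. Choose one of these functions uniformly at random. A descent started outside its ball gives the same information as for $g=0$. When $g=0$, the chosen points and the output meet at most $N+1$ of the balls. The success probability is thus at most $(N+1)/J$. □

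**Remark 3.6.**

1. The method in Proposition 3.5(i) uses $O(\tau\varepsilon^{-n/s})$ gradient evaluations. This is within a factor $\tau\le\varepsilon^{-1/2}$ of the lower bound for all algorithms.
2. For $s=4$, the choice $N\asymp\varepsilon^{-(n-1)/4}$ and $M=N\lceil\tau\rceil$ in Theorem 3.1 gives total time $O(\varepsilon^{-(n+1)/4})$.
3. The case $s>3$ uses minimality in an essential way, through the bound on $\Gamma$ in Lemma 3.3.

## 4 Worst-Case Examples

We now show that neither the trade-off (1.3) nor the restriction $s\le4$ is an artifact of the proofs.

**Problem 1.** *A lattice of wells, one slightly deeper than the others.* This family gives the converse of Theorem 3.1.

**Theorem 4.1.** *Let $s>2$ and $A\ge1$. There are $c,\varepsilon_0>0$, depending on $n$, $s$ and $A$, with the following property. Let $\varepsilon<\varepsilon_0$, and consider a run with $N$ segments, $M$ evaluations and total noise at most $\varepsilon^{-A}$. If $\mathbb P(X_{opt}\in Q_\varepsilon)\ge1/2$ for every $g\in\mathcal F_s$, then*
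$$MN^{s/2-1}\ge\frac{c\,\varepsilon^{-n/2}}{\log^n(1/\varepsilon)}.$$
*In particular, for every $s>2$, a nonincreasing schedule with this bound on its total noise needs $M\ge c\,\varepsilon^{-n/2}/\log^n(1/\varepsilon)$.*

The main difficulty is to exclude that a long, irregular schedule gradually accumulates probability in the deepest well. We settle this first in one dimension.

Fix a smooth function $\beta$ supported in $[3/8,5/8]$, with $0\le\beta\le1$, $\beta(1-y)=\beta(y)$ and $b=\int\beta>0$. For an integer $\ell\ge4$ and $0<\eta\le1$, define on the circle $\mathbb R/2\ell\mathbb Z$
$$f(y)=\frac{1-\cos\pi y}\pi-\eta\int_{|y|}^\infty\beta,\qquad|y|\le\ell.$$
Thus $f'(y)=\sin\pi y+\eta\beta(y)$ on $[0,\ell]$.

Let $\theta(t)\ge0$ be deterministic, bounded and measurable, with $\int\theta\le\varepsilon^{-A-1}$. Put
$$Z(t)=\int_0^t\sqrt{2\theta}\,dW,\qquad\theta_*=\frac{c_*}{\log(1/\varepsilon)}.$$
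Let $\mathcal G$ be the event that $|Z(v)-Z(u)|\le1/16$ whenever $u\le v$ and $\int_u^v\theta\le\theta_*$. The process $Z$ is a Brownian motion with clock $2\int\theta$. By the reflection principle and a union bound,
$$\mathbb P(\mathcal G^c)\le C\varepsilon^{-A-1}\theta_*^{-1}e^{-c/\theta_*}.$$
We fix $c_*=c_*(A)$ so that, for small $\varepsilon$,
$$\mathbb P(\mathcal G^c)\le\varepsilon^{A+2},\qquad4\cdot2^{-1/\theta_*}\le\varepsilon^{A+2}. \tag{4.1}$$
In the next two lemmas, $\varepsilon$ is small and
$$\eta\le10^{-4}\,\theta_*^2. \tag{4.2}$$

**Lemma 4.2.** *Let $dV=f'(V)\,dt+dZ$ with $V(0)=y\in[0,\ell]$, stopped at $0$ and $\ell$. Then $\mathbb E\,V(t)\le y+5$ for all $t$.*

*Proof.* Fix the horizon $t$. All hitting events below are required to occur by that time.

(i) *Comparison of two escape probabilities.* Start the following processes from $1/4$ at the same deterministic time, which we relabel as $0$:
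$$\begin{aligned}dy_0&=-\sin(\pi y_0)\,du+dZ,\\ dy_1&=\big(-\sin(\pi y_1)-\eta\beta(y_1)\big)du+dZ,\\ dy_2&=\big(-\sin(\pi y_2)-\eta\beta(y_2)+\theta_*\theta\big)du+dZ.\end{aligned}$$
Let $q_j$ be the probability that $y_j$ hits $1$ before $0$. We claim that
$$q_0\le2q_1+2\varepsilon^{A+2}. \tag{4.3}$$

We first show that on $\mathcal G$, the difference $d=y_2-y_0$ stays nonnegative until $y_0$ hits $0$ or one of $y_0,y_2$ hits $1$. It satisfies
$$\dot d=-k(u)d+\theta_*\theta-\eta\beta(y_2),$$
where $k$ is a difference quotient of $\sin(\pi\,\cdot)$. Thus $|k|\le\pi$, and $k\le0$ when both processes lie in $[1/2,1]$.

Suppose that $d$ becomes negative, and let $v$ be the infimum of the times at which it is. Then $d(v)=0$. Moreover $y_2(v)\in[3/8,5/8]$, since otherwise $\dot d\ge-kd$ near $v$. The drift of $y_0$ is nonpositive, so on $\mathcal G$ it cannot have risen from $1/4$ to $3/8$ unless $\int_0^v\theta>\theta_*$. Choose $u_0$ with $\int_{u_0}^v\theta=\theta_*$. On $[u_0,v]$ we have $y_0\ge5/16$, and
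$$\int_{u_0}^v\sin(\pi y_0)\,du\le1-\tfrac38+\tfrac1{16}<1.$$
Hence the set $E=\{u\in[u_0,v]:y_0(u)\le3/4\}$ has length at most $2$. Off $E$, both $k\le0$ and $\beta(y_2)=0$. Therefore
$$\dot d\ge-\pi\mathbf 1_E\,d+\theta_*\theta-\eta\mathbf 1_E\qquad\text{on }[u_0,v].$$
The integrating factor $I(u)=\exp(\pi\int_{u_0}^u\mathbf 1_E)$ lies in $[1,e^{2\pi}]$. By (4.2),
$$I(v)\,d(v)\ge\theta_*^2-2e^{2\pi}\eta>0,$$
a contradiction. It follows that $q_0\le q_2+\mathbb P(\mathcal G^c)$.

Next, let $\zeta$ be the exit time of $y_1$ from $(0,1)$, truncated at the horizon, and let $\Theta=\int_0^\zeta\theta$. The process $\exp(\int_0^u\theta)\sin(y_1(u)+1/2)$ is a supermartingale up to $\zeta$, so $\mathbb E\,e^\Theta\le3$. By Girsanov's theorem,
$$q_2=\mathbb E[\mathcal D;\,y_1(\zeta)=1],\qquad\mathcal D=\exp\big(\theta_*Z(\zeta)/2-\theta_*^2\Theta/4\big).$$
The Cauchy–Schwarz inequality gives
$$\mathbb E\,\mathcal D^{1/\theta_*}\le\mathbb E\,e^{Z(\zeta)/2}\le\big(\mathbb E\,e^{Z(\zeta)-\Theta}\big)^{1/2}\big(\mathbb E\,e^\Theta\big)^{1/2}\le2.$$
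Hence $\mathbb E[\mathcal D;\,\mathcal D>2]\le4\cdot2^{-1/\theta_*}$, and $q_2\le2q_1+4\cdot2^{-1/\theta_*}$. With (4.1), this proves (4.3).

(ii) *The step from the point $1$.* Start $V$ from $1$ at any time. Let $P_+$ be the probability of hitting $2$ before $0$, and let $P_-$ be the probability of hitting $0$ before $2$.

Put $z=V-1$. An *attempt* begins when $|z|$ reaches $1/4$ from $0$, and it ends when $z$ returns to $0$ or $|z|$ reaches $1$. The drift of $z$ is odd on $[-1/4,1/4]$. So the sign of each attempt is fair, given its starting time and the preceding attempts. During a positive attempt $|z|$ has the law of $y_0$, and during a negative one it has the law of $y_1$.

Between attempts, the drift of $z^2$ is at most $2\theta$, and $z^2$ must grow from $0$ to $1/16$. The expected number of attempts is thus at most $32\varepsilon^{-A-1}$. Summing (4.3) over the attempts gives $P_+\le2P_-+32\varepsilon$. Since $P_++P_-\le1$, we obtain $P_+\le3/4$ for small $\varepsilon$.

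(iii) *Conclusion.* Record the successive distinct integers visited by $V$. The expected number of steps is finite, because the coefficients and the horizon are bounded. From an integer $j$ with $2\le j<\ell$, the drift on $[j-1,j+1]$ is odd about $j$, so the next step has conditional mean zero. A step from $1$ to $0$ ends the process. By (ii), the expected number of steps from $1$ to $2$ is at most $\sum_{k\ge1}(3/4)^k=3$. The first integer visited is at most $y+1$, and $V(t)$ exceeds the last one by at most $1$. If no integer is visited, then $V(t)\le y+1$. Hence $\mathbb E\,V(t)\le y+5$. □

The next lemma transfers this estimate to the original drift. It uses the duality between reflected and absorbed one-dimensional processes due to Siegmund [17].

**Lemma 4.3.** *Let $dU=-f'(U)\,dt+dZ$ on $\mathbb R/2\ell\mathbb Z$, with $U(0)$ uniform and independent of $Z$. For $0\le y\le\ell$ and all $t$,*
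$$\mathbb P(|U(t)|\le y)\le(y+5)/\ell. \tag{4.4}$$
*If $\int_{t-h}^t\theta\ge\theta_*$ for some $h\le\min(1,t)$, then also*
$$\mathbb P(|U(t)|\le y)\le\frac{Cy}{\ell\sqrt{\theta_*}}. \tag{4.5}$$

*Proof.* The noise is additive. So the flow maps and their inverses have spatial derivatives bounded by nonrandom constants on bounded time intervals. Hence $U(t)$ has an even density that is smooth in space, even if $\theta$ vanishes. By the Fokker–Planck equation, $F(t,y)=\mathbb P(|U(t)|\le y)$ satisfies, for almost every $t$,
$$F_t=\theta F_{yy}+f'F_y,\qquad F(t,0)=0,\quad F(t,\ell)=1,\quad F(0,y)=y/\ell.$$
Let $V$ be the process of Lemma 4.2 with the reversed schedule $u\mapsto\theta(t-u)$. By Itô's formula, $F(t-u,V(u))$ is a martingale. Thus
$$F(t,y)=\mathbb E\,V(t)/\ell,$$
which proves (4.4).

For (4.5), note that $f'(v)\le7v$ on $[0,\ell]$. So $e^{-7u}V(u)$ is a nonnegative supermartingale. It follows that $\mathbb E\,V(h)\le e^7y$, and that $V$ hits $\ell$ by time $h$ with probability at most $e^7y$.

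Until $V$ is stopped,
$$e^{-7u}V(u)\le y+\int_0^ue^{-7v}dZ(v),$$
where $Z$ now denotes the noise driving $V$. This Gaussian martingale has variance at least $c\,\theta_*$ at time $h$. It stays above $-y$ on $[0,h]$ with probability at most $Cy/\sqrt{\theta_*}$. Therefore $\mathbb P(V(h)>0)\le Cy/\sqrt{\theta_*}$. Applying Lemma 4.2 from time $h$ onward gives
$$\mathbb E\,V(t)\le\mathbb E\,V(h)+5\,\mathbb P(V(h)>0)\le Cy/\sqrt{\theta_*}.\qquad\square$$

*Proof of Theorem 4.1.* Put $\ell=\lceil112N^{1/n}\rceil$ and $r=\pi/\ell$. Define
$$g(x)=c_1r^s\sum_{i=1}^nf(x_i/r),\qquad\eta=\frac{2\varepsilon}{c_1b\,r^s}. \tag{4.6}$$
Here $c_1=c_1(n,s)\le1$ is so small that $g\in\mathcal F_s$ whenever $\eta\le1$.

If (4.2) fails, then $N^{s/n}\ge c/(\varepsilon\log^2(1/\varepsilon))$. In that case
$$MN^{s/2-1}\ge N^{s/2}\ge c\,\varepsilon^{-n/2}/\log^n(1/\varepsilon),$$
and we are done. So assume (4.2).

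Every $x\in Q_\varepsilon$ satisfies $f(x_i/r)-f(0)\le\eta b/2$ for each $i$. This excludes $|x_i/r|\ge5/8$. Since $1-\cos\pi y\ge2y^2$ on $[-1,1]$, it follows that
$$Q_\varepsilon\subset\{x:|x_i/r|\le\sqrt\eta\text{ for all }i\}. \tag{4.7}$$

The run succeeds on every translate of $g$. Averaging over translates, we may assume that $X(0)$ is uniform and independent of the schedule and of $W$. We then condition on the schedule and the evaluation times.

Use $c_1r^{s-2}t$ as the new time variable. The coordinates $U_i=X_i/r$ become independent copies of the process in Lemma 4.3, with $\theta=\sigma^2/(2c_1r^s)$. In the new time, $\int\theta\le\varepsilon^{-A}/(2r^2)\le\varepsilon^{-A-1}$.

Keep the notation $S_j$ for the rescaled times. For $t\in[S_j,S_{j+1}]$, put
$$m_j(t)=\int_{\max(S_j,\,t-1)}^t\theta.$$
Call $t$ *hot* if $m_j(t)>\theta_*$, and *cold* otherwise. By (4.5) and (4.7), an evaluation at a hot time succeeds with probability at most $\big(C\sqrt{\eta/\theta_*}\,/\ell\big)^n$.

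Since $\theta$ is nonincreasing on the segment, $m_j$ is nondecreasing up to $S_j+1$ and nonincreasing afterwards. The cold times of all segments therefore form at most $2N$ closed intervals. Within each of them, every subinterval of length at most one carries $\int\theta\le\theta_*$.

Suppose that $\mathcal G$ holds for all $n$ coordinates. We claim that $|U_i|$ cannot pass from $7/4$ to $5/4$ during a cold interval. Between these levels the drift points away from $0$ and has size at least $1/\sqrt2$. A passage of duration $h$ would need a noise increment of at least $1/2+h/\sqrt2$, whereas $\mathcal G$ allows at most $(h+1)/16$.

So a success during a cold interval requires $|U_i|\le2$ for all $i$ at the left end point of that interval. By (4.4), this has probability at most $(7/\ell)^n$. Altogether,
$$\frac12\le n\varepsilon^{A+2}+2N\Big(\frac7\ell\Big)^n+M\Big(\frac{C\eta}{\theta_*\ell^2}\Big)^{n/2}.$$
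The first two terms add up to at most $1/4$. Since $\eta/\ell^2\le C\varepsilon N^{(s-2)/n}$, the theorem follows. □

The functions (4.6) also show that (3.2) is sharp. For every $\ell\ge4$ with $\eta\le1$, they satisfy $\operatorname{vol}(Q_\varepsilon)\le(\sqrt\eta/\ell)^n$ and $\operatorname{vol}(K_\varepsilon)\le\ell^{-n}$. The left side of (3.2) is then at most $C\varepsilon^{n/2}$.

**Problem 2.** *A small well beside a flat valley.* The local model for this family is
$$u^2\big(\kappa|y|^2+(u+\delta)^2-\delta^2/8\big),\qquad(y,u)\in\mathbb R^{n-1}\times\mathbb R.$$
It vanishes on the valley $u=0$, and it has a well of diameter $O(\delta)$ and depth of order $\delta^4$. When $\kappa$ is small, a descent reaches the valley with very little progress in $y$.

**Theorem 4.4.** *Let $n\ge5$, $s>2$ and $0<\nu<1/3$. For every sufficiently small $\varepsilon$, there is a trigonometric polynomial $g\in\mathcal F_s$, of degree at most two in each variable, with the following property. Let $X(0)$ be uniform and independent of $W$. Let $\sigma$ be any progressively measurable, locally square integrable scalar process, which may depend on $g$. Then the solution of (1.2) satisfies*
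$$\mathbb P\big(X(t)\in Q_\varepsilon\text{ for some }t\ge0\big)\le C\,\varepsilon^{(n-4)/4-\nu}\Big(1+\mathbb E\int_0^\infty\sigma^2dt\Big),$$
*where $C=C(n,s,\nu)$.*

Descents are free in this bound, whatever their duration.

*Proof.* Write $x=(y,u)\in\mathbb T^m\times\mathbb T$ with $m=n-1$, and set
$$R=\sum_{i=1}^m(1-\cos y_i),\qquad B=1-\cos u.$$
Choose the constants
$$a=\frac{m-3-3\nu}2,\qquad\gamma=\frac{a\nu}m,\qquad L=\frac{(1+\nu)a}\gamma,\qquad\kappa=\min\Big(\frac1{4L},\frac1{16m}\Big).$$
Then $a>0$, $\gamma\le a/2$ and $2\gamma\le\nu$. Define
$$G=B\big(\kappa R\cos u+k(u)\big),\qquad k(u)=1-\cos(u+\delta)-\delta^2/16.$$
Let $g=c_0G$, with $c_0=c_0(n,s)$ so small that $g\in\mathcal F_s$ for all $\delta\le1$. Determine $\delta$ by $c_0\delta^4=80\varepsilon$.

Since $G(0,-\delta)\le-\delta^4/40$, we have $Q_\varepsilon\subset\{G<0\}$. If $\cos u\le1/2$ and $\delta$ is small, then $k\ge1/4$ and $\kappa R\le1/8$, so $G\ge0$. If $\cos u\ge1/2$, then $G<0$ forces $\kappa R<\delta^2/8$. Therefore
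$$Q_\varepsilon\subset\{R\le\delta^2/\kappa\}. \tag{4.8}$$

Put $S=R+LB$ and $\Phi=R^{-a}S^\gamma$. We show that, for a constant $C_2\ge1/\kappa$ and small $\delta$,
$$\Delta\Phi\le0\quad\text{and}\quad-\nabla G\cdot\nabla\Phi\le0\qquad\text{on }\{C_2\delta^2\le R\le\nu\}. \tag{4.9}$$
The two inequalities hold separately, which is why the choice of $\sigma$ will not matter. We use $\Delta R=m-R$ and $|\nabla R|^2\le2R$. For $R\le1$ we also have $|\nabla R|^2\ge R$.

(i) *The diffusion term.* Since $\gamma\le1$, $\nabla R\cdot\nabla S\ge0$ and $\Delta S\le m+L$,
$$\frac{\Delta\Phi}\Phi\le a(a+1)\frac{|\nabla R|^2}{R^2}-a\frac{\Delta R}R+\gamma\frac{\Delta S}S\le\frac{2a(a+1)-a(m-R)+\gamma(m+L)}R.$$
By the choice of constants, the last expression equals $a(R-\nu)/R$, which is nonpositive.

(ii) *The drift term.* Let a dot denote differentiation along $-\nabla G$. Then
$$\dot R=-\kappa B\cos u\,|\nabla R|^2,\qquad-\dot B=\kappa R\sin^2u\,(2\cos u-1)+J,$$
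where $J=k\sin^2u+B\sin u\,\sin(u+\delta)$. We have $|k-B|\le\delta|\sin u|+\delta^2$, and $\sin^2u=B(1+\cos u)\le2B$. Hence
$$J\ge2B\sin^2u-3\delta B|\sin u|-2\delta^2B\ge B\sin^2u-5\delta^2B.$$
This gives
$$-\dot B\ge B\Big[(1+\cos u)\big(\kappa R(2\cos u-1)+B\big)-5\delta^2\Big]. \tag{4.10}$$
Also,
$$S\,\dot\Phi/\Phi=-(aS/R-\gamma)\dot R+(1+\nu)a\,\dot B, \tag{4.11}$$
and the coefficient $aS/R-\gamma$ lies between $aS/(2R)$ and $aS/R$.

Suppose that $\cos u\ge0$. The first term in (4.11) is at most $2a\kappa B(R+LB)$. Since $(1+\cos u)(2\cos u-1)\ge2-5B$ and $5\kappa R\le1/2$, the bracket in (4.10) is at least $2\kappa R+B/2-5\delta^2$. Thus
$$S\,\dot\Phi/\Phi\le aB\Big[-2\nu\kappa R+\big(2\kappa L-\tfrac12\big)B+5(1+\nu)\delta^2\Big].$$
This is nonpositive for $R\ge C_2\delta^2$, with $C_2=5/(\nu\kappa)$.

Suppose that $\cos u<0$. Then $B\ge1$ and $\dot R\ge\kappa BR|\cos u|$. The first term in (4.11) is at most $-a\kappa LB|\cos u|/2$. The bracket in (4.10) is at least $(1-|\cos u|)/2-5\delta^2$. So (4.11) is negative for all such $u$ once $\delta$ is small. This proves (4.9).

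(iii) *Conclusion.* Let $\Phi_0$ be the maximum of $\Phi$ on $\{R\ge\nu\}$. Choose a smooth convex function $\psi\ge0$ that vanishes on $(-\infty,\Phi_0]$ and equals $v-\Phi_0-1$ for $v\ge\Phi_0+2$.

Where $\psi'(\Phi)>0$, we have $R<\nu$. Where $\psi''(\Phi)\ne0$, the inequality $\Phi\ge R^{\gamma-a}$ bounds $R$ below, so $|\nabla\Phi|\le C$. By (4.9), on $\{R\ge C_2\delta^2\}$,
$$\Big(-\nabla g\cdot\nabla+\frac{\sigma^2}2\Delta\Big)\psi(\Phi)\le C\sigma^2.$$

Let $\zeta$ be the first time that $R\le C_2\delta^2$. By (4.8), $X$ cannot enter $Q_\varepsilon$ before $\zeta$. At time $\zeta$ we have $\psi(\Phi)\ge c\,\delta^{-2(a-\gamma)}$. Since $2a<m$, the function $\Phi$ is integrable on the torus. Itô's formula and Fatou's lemma now give
$$c\,\delta^{-2(a-\gamma)}\,\mathbb P(\zeta<\infty)\le C+C\,\mathbb E\int_0^\infty\sigma^2dt.$$
Finally, $2(a-\gamma)\ge n-4-4\nu$ and $\delta\asymp\varepsilon^{1/4}$. □

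**Remark 4.5.**

1. For $n\ge5$ and every $s\ge4$, consider the least expected total noise that gives success probability $1/2$ on $\mathcal F_s$ from a uniform start. By Theorems 3.1 and 4.4, it lies between $\varepsilon^{-n/4+1+o(1)}$ and $C\varepsilon^{-n/4}$. Under the constraint $0\le\sigma\le1$, the same lower bound holds for the running time, and Remark 3.6 gives the upper bound $C\varepsilon^{-(n+1)/4}$.
2. The obstruction in Theorem 4.4 belongs to the dynamics (1.2). The functions used there are determined by $5^n$ of their values.
3. We have not determined the exact exponents within the ranges in item 1, or removed the logarithm in Theorem 4.1. The lower bounds of this section do not cover matrix-valued noise, as in [5], or methods that restart from stored points, as in [11].
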